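# A Complexity Dichotomy for Stable Allocation under Packing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the stable allocation problem, each agent ranks its contracts and has a down-closed set of feasible quantities. Iwata and Yokoi gave a strongly polynomial algorithm for two-sided markets in which these sets are polymatroids. We determine exactly which constraints keep the problem tractable, when arbitrary rankings and ordinary quota constraints are also allowed. We treat polytopes (the real version) and finite sets of integer vectors (the integer version).

For two-sided markets the answer is a larger class, which we call quasi-polymatroids. In the real version it contains all down-closed polybasic polytopes and all multidimensional knapsack polytopes with positive coefficients. The resulting choice functions need not be size monotone. We nevertheless find an exact stable allocation in polynomial time from membership oracles and a bound on the data. For polytopes given by explicit inequalities, we find the one that is optimal for one side in strongly polynomial time. Any single rational constraint outside the class, used together with quota constraints, makes the search problem PPAD-complete in the real version and the existence problem NP-complete in the integer version.

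For markets on arbitrary graphs the boundary is the class of polymatroids itself. We give strongly polynomial algorithms for polymatroids with rank oracles, and prove the same hardness for every other constraint.

## 1 Introduction

The stable matching model of Gale and Shapley [20] has been extended to increasingly general constraints. Baïou and Balinski [2] allowed arbitrary quantities under quotas, and Fleiner [17] allowed matroid constraints. Iwata and Yokoi [25] unified the two by means of the polymatroids of Edmonds [13], and found a stable allocation in strongly polynomial time.

This paper asks where this sequence of generalizations ends. A firm with a wage budget, or a shop with machines of different speeds, does not have a polymatroid constraint. We show that some such constraints are tractable, identify them by one axiom, and prove that all the others are hard.

**Problem Description** In the *real version* all quantities are real numbers, and in the *integer version* they are integers. Statements apply to both unless we say otherwise. A *packing set* on a finite set $E$ is a nonempty set $P$ of nonnegative vectors such that $0\le y\le x\in P$ implies $y\in P$. We require $P$ to be a polytope in the real version and finite in the integer version. For $x\in P$ and $e\in E$, put

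$$\hat c(x,e)=\max\{\,t\mid x+t\chi_e\in P\,\},\qquad \mathrm{sat}(x)=\{\,e\mid \hat c(x,e)=0\,\},$$

where $\chi_e$ is the unit vector of $e$. We write $x(A)=\sum_{e\in A}x(e)$ and $t^+=\max\{t,0\}$, and $\|\cdot\|$ is the $\ell_1$-norm. For a total order $\succ$ on $E$, the vector $x^{\succeq e}$ is obtained from $x$ by setting the components worse than $e$ to zero. The vector $x^{\succ e}$ has the component $e$ set to zero as well.

A *market* is a loopless multigraph $G=(V,E)$ of agents and contracts. Each agent $v$ has a packing set $P_v$ and a total order $\succ_v$ on the set $E_v$ of its contracts. An *allocation* is a vector $x$ on $E$ whose restriction $x_v$ to $E_v$ lies in $P_v$ for every $v$.

**Definition 1.1.** An agent $v$ *refuses* $e\in E_v$ at an allocation $x$ if $e\in\mathrm{sat}(x_v^{\succeq e})$ with respect to $P_v$ and $\succ_v$. The allocation is *stable* if every contract is refused by at least one of its ends. ■

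Thus $v$ refuses $e$ when it cannot increase $x(e)$ even by giving up all worse contracts. For two agents with polymatroid constraints, this is the definition in [25]. We call $v$ a *quota agent* if $P_v=\{\,x\mid 0\le x\le c,\ \|x\|\le q\,\}$ for some capacities $c$ and quota $q$. These are the agents of [2].

For a vector $a\ge0$, a *base* of $a$ is a maximal element of $\{\,x\in P\mid x\le a\,\}$. In Edmonds' definition [13], $P$ is a *polymatroid* if, for each $a$, all bases of $a$ have the same size $\|x\|$. Equivalently, $P$ is defined by $x(A)\le f(A)$ $(A\subseteq E)$ for a monotone submodular *rank function* $f$ with $f(\emptyset)=0$, which is integer-valued in the integer version. We drop the requirement on size and ask only that all bases leave the same room.

**Definition 1.2.** A packing set $P$ is a *quasi-polymatroid* if

$$x+d\in P\iff y+d\in P$$

whenever $x,y$ are bases of the same vector $a$ and $d\ge0$ has support disjoint from that of $a$. ■

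**Our Contribution** In the *oracle model* we are given a membership oracle for each $P_v$ and a positive integer $M$. In the integer version, $M$ bounds the components of all feasible vectors. In the real version, each $P_v$ is promised to have a description $x\ge0$, $Ax\le b$ with entries in $\{0,1,\dots,M\}$. This description is unknown and may be exponentially long.

We call an algorithm *strongly polynomial* if its number of arithmetic operations, comparisons and oracle calls is polynomial in $|E|$ and the number of listed inequalities, and its numbers have polynomial length on integer input. If $G$ is bipartite with sides H and F, a stable allocation is *H-optimal* if every agent in H finds it lexicographically at least as good as every other stable allocation.

**Theorem 1.3 (Two-Sided Markets).** Let $G$ be bipartite.

1. If every $P_v$ is a quasi-polymatroid, then a stable allocation exists. In the oracle model one can be found in time polynomial in $|E|$ and $\log M$.
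2. In the real version, suppose in addition that each $P_v$ is given by a list of inequalities, or by a rank oracle and scaling factors as a polymatroid with rescaled coordinates. Then an H-optimal stable allocation can be found in strongly polynomial time.
3. Fix a rational packing set $P$ that is not a quasi-polymatroid. Consider markets in which each agent in F is a quota agent, and each agent in H is a quota agent or has a copy of $P$. Finding a stable allocation is PPAD-complete in the real version. Deciding whether one exists is NP-complete in the integer version.

**Theorem 1.4 (General Markets).** Let $G$ be arbitrary.

1. Suppose that every $P_v$ is a polymatroid given by a rank oracle. In the real version, a stable allocation can be found in strongly polynomial time. In the integer version, one can find a stable allocation or decide that none exists in strongly polynomial time.
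2. Fix a rational packing set $P$ that is not a polymatroid. Consider markets in which each agent is a quota agent or has a copy of $P$. Finding a stable allocation is PPAD-complete in the real version. Deciding whether one exists is NP-complete in the integer version.

The classification is therefore as follows.

| Constraint | Bipartite graphs | Arbitrary graphs |
|---|---|---|
| Polymatroid | strongly polynomial [25] | strongly polynomial |
| Any other quasi-polymatroid | polynomial | hard |
| Any other packing set | hard | hard |

We also describe the real quasi-polymatroids by their facets (Theorem 2.5), which shows how delicate the boundary is. A limit on total hours together with a budget, such as

$$x_1+x_2+x_3\le2,\qquad x_1+2x_2+x_3\le3,$$

is tractable in two-sided markets with real quantities. If the first inequality is replaced by $x_1+x_2\le1$, the problem becomes PPAD-complete.

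**Related Stable Matching Models** Two ideas of this paper come from Iwata and Yokoi [25]. They observe that an exchange between saturated elements of a polymatroid preserves all saturation capacities, and this suggested Definition 1.2. They also bound their running time through pointers that move in only one direction. We isolate this monotonicity as a property of the deferred acceptance map, and show that it suffices without rank functions or one-for-one exchanges. On two polymatroids, their algorithm is faster than ours.

Alkan and Gale [1] proved existence for general substitutable choice functions. Together with Lemma 2.2, their theory accounts for the existence statements in Theorem 1.3, but it gives no polynomial bound. The algorithms of Eguchi, Fujishige, and Tamura [14] and of Karzanov [26, 27] concern size-monotone preferences, under which a larger offer never leads to a smaller total choice. They are pseudopolynomial, and those of Karzanov become weakly polynomial under an additional condition. A quasi-polymatroid is size monotone for all orders only if it is a polymatroid (Lemmas 2.2 and 8.1). Without size monotonicity, Dean and Swar [11] solved the model of [2] with edge multipliers. For multidimensional knapsack constraints, Nguyen, Nguyen, and Teytelboym [30] obtain fractional stable solutions from Scarf's lemma.

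Nonbipartite markets have been solved for matchings by Irving [23], for quota agents by Biró and Fleiner [4] and Dean and Munshi [10], and for size-monotone substitutable choice on sets by Fleiner [18]. Karzanov [27] treats integer quantities. The new point in part 1 of Theorem 1.4 is the strongly polynomial bound for all polymatroids.

Hardness has been known for particular constraints, such as overlapping quotas [5]. Huang [22] proved a dichotomy for systems of lower and upper class quotas. PPAD-hardness is known for contracts with more than two parties [28], even in unimodular hypergraphs [8]. Mayr and Subramanian [29] and Feder [16] viewed stable matchings as stable states of Boolean networks, and showed that fan-out governs their complexity. Our reductions follow that principle. We show that every constraint outside our classes supplies the required gates.

**Related Fixed Point Algorithms** In a two-sided market with substitutable preferences, stable allocations correspond to fixed points of a monotone map. Monotonicity alone gives a quasipolynomial algorithm on integer grids [32]. It gives no polynomial algorithm in the query model, nor for circuits under cryptographic assumptions; see [3] and the references there. Size monotonicity makes the map $\ell_1$-nonexpansive as well, and Chen and Daskalakis [6] recently computed approximate fixed points of such maps in polynomial time. The maps in Theorem 1.3 can expand $\ell_1$-distances by arbitrarily large factors.

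**Organization** Section 2 develops the properties of quasi-polymatroids. Section 3 presents the algorithm, and Sections 4–6 establish its correctness, complexity, and optimality. Section 7 treats nonbipartite markets, and Section 8 proves the hardness results.

## 2 Quasi-Polymatroids

In this section, $P$ is a packing set on $E$. A vector $x\in P$ with $x\le a$ is a base of $a$ exactly when every $e$ with $x(e)<a(e)$ belongs to $\mathrm{sat}(x)$. Also, $\mathrm{sat}(x)$ can only grow when $x$ increases in $P$.

**Lemma 2.1.** Every polymatroid is a quasi-polymatroid.

*Proof.* Let $x,y,a,d$ be as in Definition 1.2, with $x+d\in P$. Then $x+d$ is a base of $a+d$. Extend $y$ to a base of $a+d$. It has the form $y+d'$ with $d'\le d$. Since $\|x\|=\|y\|$ and $\|x+d\|=\|y+d'\|$, we have $d'=d$. □

### 2.1 Greedy Choice

Fix an order $\succ$ on $E$. For an offer $a\ge0$, define the *choice* $C(a)$ from the best element to the worst, and the *rejection* $R(a)$, by

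$$C(a)(e)=\min\{a(e),\ \hat c(C(a)^{\succ e},e)\},\qquad R(a)=a-C(a).\tag{1}$$

Then $C(a)$ is the lexicographically largest feasible vector below $a$. It is also the unique $x\in P$ with $x\le a$ such that

$$\forall e\in E:\quad x(e)=a(e)\ \text{ or }\ e\in\mathrm{sat}(x^{\succeq e}).\tag{2}$$

In particular, $C(a)^{\succeq e}$ is a base of $a^{\succeq e}$, and $C(a)^{\succ e}$ is a base of $a^{\succ e}$.

In the real version, write $P=\{\,x\ge0\mid Ax\le b\,\}$ with $A\ge0$. Then

$$\hat c(x,e)=\min\{\,(b_k-A_kx)/A_{ke}\mid A_{ke}>0\,\}.\tag{3}$$

Hence $\hat c(\cdot,e)$, $C$, and $R$ are continuous and piecewise affine.

The choice function $C$ is called *substitutable* if $R$ is monotone.

**Lemma 2.2 (Substitutability).** A packing set is a quasi-polymatroid if and only if $R$ is monotone for every order.

*Proof.* Let $P$ be a quasi-polymatroid and $a\le a'$. Extend $C(a)^{\succ e}$ to a base $y$ of $(a')^{\succ e}$. Then

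$$\hat c(C(a')^{\succ e},e)=\hat c(y,e)\le\hat c(C(a)^{\succ e},e),$$

and (1) gives $R(a')(e)\ge R(a)(e)$.

Conversely, assume that $R$ is monotone for every order. Fix $S\subseteq E$. For $x\in P$ supported in $S$, let $\mathrm{Ext}(x)$ be the set of $d\ge0$ supported outside $S$ with $x+d\in P$. Let $a$ be supported in $S$. For any order that begins with $S$, we have

$$\mathrm{Ext}(C(a))\subseteq\mathrm{Ext}(y)\qquad(y\in P,\ y\le a).\tag{4}$$

Indeed, if $d\in\mathrm{Ext}(C(a))$, then $R(a+d)$ vanishes outside $S$. By monotonicity so does $R(y+d)$, and hence $y+d=C(y+d)\in P$.

It suffices to prove (4) with $C(a)$ replaced by an arbitrary base $x$ of $a$. We use induction on the number of elements $u$ with $x(u)<a(u)$. If there is none, then $y\le x$ and the claim is clear.

Otherwise choose such a $u$, and an order that begins with $S$ and has $u$ last in $S$. Since $u\in\mathrm{sat}(x)$, the choice from $x+(a(u)-x(u))\chi_u$ is $x$. Monotonicity of $R$ now gives $C(a)(u)\le x(u)$. Let $a^\circ$ be obtained from $a$ by lowering the component $u$ to $x(u)$. Then $x$ is a base of $a^\circ$ and $C(a)\le a^\circ$. The induction hypothesis and (4) give $\mathrm{Ext}(x)\subseteq\mathrm{Ext}(C(a))\subseteq\mathrm{Ext}(y)$. □

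The next lemma is the reason for polynomial solvability. Once an element has displaced $e$, it never displaces anything worse than $e$ at larger offers.

**Lemma 2.3 (Monotone Displacement).** Let $P$ be a quasi-polymatroid, let $t,t'>0$, and let $a+t\chi_u\le a'$. If

$$R(a+t\chi_u)(e)\ne R(a)(e)\quad\text{and}\quad R(a'+t'\chi_u)(e')\ne R(a')(e'),$$

then $e'\succeq e$.

*Proof.* By (1), we have $u\succeq e$. Put $x=C(a)^{\succeq e}$. If $x+t\chi_u\in P$, then $x(u)=a(u)$, and (2) shows that $C(a+t\chi_u)^{\succeq e}=x+t\chi_u$. The rejection of $e$ would then be unchanged. Therefore $\hat c(x,u)<t$.

The vector $x+\hat c(x,u)\chi_u$ saturates $u$ and lies below $(a')^{\succeq e}$. Extend it to a base $y$ of $(a')^{\succeq e}$. As $u\in\mathrm{sat}(y)$, this is also a base of $(a'+t'\chi_u)^{\succeq e}$. Hence the three vectors

$$C(a')^{\succeq e},\qquad y,\qquad C(a'+t'\chi_u)^{\succeq e}$$

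have the same feasible extensions on the elements worse than $e$. The offers $a'$ and $a'+t'\chi_u$ agree on those elements. So do their choices and rejections, which proves $e'\succeq e$. □

**Lemma 2.4 (Single Increase).** Let $P$ be a quasi-polymatroid, $u\succ e$, and $t\ge0$. Put $x=C(a)^{\succ e}$ and $\tau=\min\{t,\hat c(x,u)\}$. Then

$$R(a+t\chi_u)(e)=\bigl(a(e)-\hat c(x+\tau\chi_u,e)\bigr)^+.$$

*Proof.* If $x(u)+\tau<a(u)+t$, then $x(u)<a(u)$ or $\tau<t$. In both cases $u\in\mathrm{sat}(x+\tau\chi_u)$. Thus $x+\tau\chi_u$ is a base of $(a+t\chi_u)^{\succ e}$. By Definition 1.2, it may replace the greedy base in (1). □

### 2.2 Facets

We now consider the real version. After deleting the coordinates that vanish on $P$, we may assume that $P$ has full dimension $n=|E|$. Write

$$P=\{\,x\ge0\mid\langle\alpha,x\rangle\le1\ (\alpha\in\mathcal A)\,\},$$

where each $\alpha\in\mathcal A$ is nonnegative and defines a facet $F_\alpha$. We call $\alpha,\beta$ *adjacent* if $F_\alpha\cap F_\beta$ has dimension $n-2$.

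**Theorem 2.5.** A full-dimensional packing polytope is a quasi-polymatroid if and only if the following holds for all adjacent $\alpha,\beta\in\mathcal A$: if $\mathrm{supp}\,\beta\not\subseteq\mathrm{supp}\,\alpha$, then the restriction of $\beta$ to $\mathrm{supp}\,\alpha$ is a multiple of $\alpha$, possibly zero.

In other words, adjacent facets have supports that are disjoint, equal, or nested with proportional coefficients on the smaller one. For explicit rational inequalities, this can be tested by linear programming.

*Proof.* Suppose that the condition fails for $\alpha,\beta$. Put $S=\mathrm{supp}\,\alpha$ and take $w\in\mathrm{supp}\,\beta\setminus S$. There is $\xi$ supported in $S$ with $\langle\alpha,\xi\rangle=0$ and $\langle\beta,\xi\rangle<0$. A relative interior point $x$ of $F_\alpha\cap F_\beta$ lies on no other facet. For small $\varepsilon>0$, the point $y=x+\varepsilon\xi$ is in $P$ and lies on $F_\alpha$ only.

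The restrictions of $x$ and $y$ to $S$ saturate all of $S$, so they are bases of their componentwise maximum. The vectors $x$ and $y$ agree outside $S$, but $w$ can be increased at $y$ and not at $x$. This violates Definition 1.2.

Conversely, assume the condition. We first prove the following.

**(∗)** Let $p,p'\in F_\alpha$ differ only on $\mathrm{supp}\,\alpha$, and let $d\ge0$. Then $p+d\in P$ if and only if $p'+d\in P$. In that case $\mathrm{sat}(p+d)=\mathrm{sat}(p'+d)$.

Since $d$ can be added one coordinate at a time, it suffices to show $\hat c(p,w)=\hat c(p',w)$ for every $w$. Both sides vanish if $\alpha(w)>0$, so let $\alpha(w)=0$. On $F_\alpha$, the concave function $\hat c(\cdot,w)$ is the minimum of those functions $(1-\langle\beta,\cdot\rangle)/\beta(w)$ that agree with it on an $(n-1)$-dimensional region. As $x$ ranges over such a region, the points $x+\hat c(x,w)\chi_w$ form an $(n-2)$-dimensional subset of $F_\alpha\cap F_\beta$. So $\beta$ is adjacent to $\alpha$, and the condition gives $\langle\beta,p-p'\rangle=0$. This proves (∗).

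Let $x,y,a,d$ be as in Definition 1.2, with $x+d\in P$. The bases $x'$ of $a$ with $x'+d\in P$ form a nonempty compact set, because $\hat c$ is continuous. Choose one maximizing $\|x'\wedge y\|$, and suppose that $x'\ne y$. Then some $u$ has $x'(u)<y(u)$. It is saturated at $x'$ but not at $x'\wedge y$.

Lower $x'$ to $x'\wedge y$ one coordinate at a time. Let $p$ be the last point that saturates $u$, and let $v$ be the coordinate lowered next. Thus $p(v)=x'(v)>y(v)$. Every $\alpha$ that is tight at $p$ and has $\alpha(u)>0$ also has $\alpha(v)>0$. Choose such an $\alpha$ maximizing $r=\alpha(u)/\alpha(v)$, and put $\xi=\varepsilon(\chi_u-r\chi_v)$.

For small $\varepsilon>0$, we have $p+\xi\in F_\alpha$. Apply (∗) to $p$ and $p+\xi$, with the increments $x'-p$ and $x'-p+d$. We obtain $x'+\xi+d\in P$ and $\mathrm{sat}(x'+\xi)=\mathrm{sat}(x')\ni u,v$. Hence $x'+\xi$ is again a base of $a$. It satisfies $\|(x'+\xi)\wedge y\|>\|x'\wedge y\|$, a contradiction. Therefore $y+d\in P$. □

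**Example 2.6.** The following packing sets are quasi-polymatroids.

(a) A real polymatroid with rescaled coordinates. Definition 1.2 is invariant under rescaling.

(b) A polytope $\{\,0\le x\le c\mid Ax\le b\,\}$ in which all entries of $A$ are positive. Every $\alpha\in\mathcal A$ has full or singleton support.

(c) A packing polytope that is *polybasic* [19], meaning that every edge direction has at most two nonzero components. For adjacent $\alpha,\beta$, the common kernel is spanned by edge directions. Since it has codimension two, the nonzero columns $(\alpha(e),\beta(e))$ form at most two parallel classes, which gives the condition of Theorem 2.5. One instance is the set of outputs of unrelated parallel machines, a Minkowski sum of rescaled coordinate simplices.

(d) In the integer version, any packing set on two elements. Another example is $\{\,x\mid(\lceil x(e)/k_e\rceil)_{e\in E}\in Q\,\}$, where $Q$ is a polymatroid and the $k_e$ are positive integer batch sizes. Here the rounding map sends bases to bases. ■

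## 3 Algorithm

We first express stability as a fixed point condition, in the usual manner of deferred acceptance [1, 17]. Let $I=\{\,(v,e)\mid e\in E_v\,\}$ and $N=|I|=2|E|$. For $i=(v,e)$ with $e=vw$, write $\bar\imath=(w,e)$. Let $L$ be larger than every component of every feasible vector. In the oracle model we take $L=M+1$.

Let $\Omega$ be the box $[0,L]^I$, or its set of integer points in the integer version. For $a\in\Omega$, define $C(a)$ and $R(a)$ by applying (1) to each agent separately. Define $T_\lambda:\Omega\to\Omega$ by

$$T_\lambda(a)(i)=L-\lambda R(a)(\bar\imath).$$

We use $\lambda=1$ and write $T=T_1$, except in Section 7, where real values $0<\lambda<1$ are also needed.

**Lemma 3.1.** In any market, if $T(a)=a$, then $C(a)(i)=C(a)(\bar\imath)$ for all $i$, and these values form a stable allocation. Every stable allocation arises in this way.

*Proof.* At a fixed point, $C(a)(\bar\imath)=a(i)+a(\bar\imath)-L$, which is symmetric in $i$ and $\bar\imath$. If $R(a)(i)=R(a)(\bar\imath)=0$, then $C(a)(i)=a(i)=L$, which is infeasible. So one end rejects a positive amount, and by (2) it refuses the contract.

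Conversely, let $x$ be stable. For each $e$, choose $i=(v,e)$ such that $v$ refuses $e$, and put $a(i)=L$ and $a(\bar\imath)=x(e)$. By (2), the choice of each agent $v$ is $x_v$. It follows that $T(a)=a$. □

Until the end of Section 6, let $G$ be bipartite and let every $P_v$ be a quasi-polymatroid. Change variables by $z(v,e)=a(v,e)$ for $v\in\mathrm F$ and $z(v,e)=L-a(v,e)$ for $v\in\mathrm H$. Let $\Phi:\Omega\to\Omega$ be the map $T_\lambda$ in these variables. By Lemma 2.2, $\Phi$ is monotone.

A *move in direction* $i$ is a pair $(y,y')$ of points of $\Omega$ with $y'=y+t\chi_i$ and $t>0$. It *affects* $j$ if $\Phi(y')(j)\ne\Phi(y)(j)$. For $i=(v,u)$, such a move affects only elements of

$$J_i=\{\,\overline{(v,e)}\mid e\in E_v\,\}.$$

Let $<_i$ list $J_i$ from the worst contract of $v$ to the best if $v\in\mathrm F$, and from the best to the worst if $v\in\mathrm H$. Lemma 2.3 then takes the following form.

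**(U)** Let $(y_1,y_1')$ and $(y_2,y_2')$ be moves in direction $i$ with $y_1'\le y_2$. If they affect $j_1$ and $j_2$, respectively, then $j_1\le_i j_2$.

The algorithm keeps a point $z\in\Omega$ and a pointer $\mathrm{next}(i)\in J_i$ for each $i$. In each iteration it solves the fixed point equations as if each $i$ affected only $\mathrm{next}(i)$. If the result is not a fixed point, the failure reveals a pointer that can be advanced.

The pointers form a digraph of out-degree one, which consists of disjoint cycles and trees directed toward them. The trees are handled by substitution. For a cycle $(c_1,\dots,c_k)$, put $c_{k+1}=c_1$. For a point $y\le\Phi(y)$, define

$$g_l(s)=\Phi\bigl(y+(s-y(c_l))\chi_{c_l}\bigr)(c_{l+1})\qquad(y(c_l)\le s\le L).$$

This is a monotone map into $[y(c_{l+1}),L]$. Hence $\psi=g_k\circ\dots\circ g_1$ is a monotone map of $[y(c_1),L]$ into itself, and it has a fixed point.

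The procedure $\mathsf{Cycle}(y;c_1,\dots,c_k)$ finds a fixed point $s_1$ of $\psi$ and computes $s_{l+1}=g_l(s_l)$. For each $l$, it then sets

$$z(c_l)\leftarrow s_l,\qquad y_{c_{l+1}}\leftarrow y+(s_l-y(c_l))\chi_{c_l}.$$

The vector $y_j$ records the point from which $z(j)$ was computed.

**Algorithm 1** Find a fixed point of $\Phi$

```
 1: z ← 0;  next(i) ← the first element of J_i, for each i ∈ I;
 2: loop
 3:   for each j on no cycle, taken after all i with next(i) = j, do
 4:     y_j ← z;  z(j) ← Φ(z)(j);
 5:   y ← z;
 6:   for each cycle (c_1, ..., c_k) do Cycle(y; c_1, ..., c_k);
 7:   if Φ(z) = z then return z;
 8:   choose j with Φ(z)(j) ≠ z(j);
 9:   go from y_j to z one coordinate at a time, and let i be
      the direction of one of these moves that affects j;
10:   next(i) ← j;
11: end loop
```

**Example 3.2.** Let $v\in\mathrm H$ and $w\in\mathrm F$ share two contracts with real quantities. Agent $v$ has $x_1+2x_2\le6$ and prefers contract 1. Agent $w$ has $2x_1+x_2\le6$ and prefers contract 2. Take $L=7$, and list $z$ in the order $(v,1),(v,2),(w,1),(w,2)$.

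The first iteration has the cycle $((v,1),(w,1))$ and gives $z=(4,0,7,0)$. The equation for $(w,2)$ fails, and $\mathrm{next}(v,1)$ advances to $(w,2)$. The new cycle has $g_1(s)=(s-1)/2$ and $g_2(s)=4+s/2$, so $\psi(s)=(s+15)/4$. Iterating $\psi$ from 4 would never terminate. The procedure $\mathsf{Cycle}$ finds $s_1=5$, and the algorithm returns $z=(5,0,7,2)$. The stable allocation is $x=(2,2)$. ■

## 4 Correctness

We show that the following invariants hold at the start of every iteration.

**(A)** $z\le\Phi(z)$.

**(B)** For each $i$, every move in direction $i$ that starts at a point $\ge z$ affects only elements $j\ge_i\mathrm{next}(i)$.

Both hold after Line 1.

**Lemma 4.1.** Suppose that (A) holds at the start of an iteration, where $z=z^\circ$. After Line 6, every $j\in I$ satisfies

$$z^\circ\le y_j\le z,\qquad z(j)=\Phi(y_j)(j),\qquad y_j(i)=z(i)\ \text{ whenever }\mathrm{next}(i)=j.\tag{5}$$

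In particular, (A) holds again.

*Proof.* By monotonicity, Line 4 does not decrease $z$ and preserves (A). Thus $y\le\Phi(y)$ at Line 5, and $\mathsf{Cycle}$ is well defined and does not decrease $z$. The first two statements of (5) follow from the assignments. For $j=c_1$, we use $g_k(s_k)=s_1$.

Each component of $z$ is assigned once in the iteration. If $j$ is on no cycle, all its predecessors were assigned before $y_j$ was recorded. If $j=c_{l+1}$, its predecessors are $c_l$ and elements on no cycle, and $y_j$ contains their final values. This proves the third statement. Finally, $z(j)=\Phi(y_j)(j)\le\Phi(z)(j)$. □

**Lemma 4.2.** Suppose that (A) and (B) hold at the start of an iteration that reaches Line 8. Then Line 9 finds a move, Line 10 strictly advances $\mathrm{next}(i)$, and (B) holds afterward.

*Proof.* By (5), $\Phi(y_j)(j)=z(j)\ne\Phi(z)(j)$. So one of the moves from $y_j$ to $z$ affects $j$. Its direction $i$ satisfies $y_j(i)\ne z(i)$, and hence $\mathrm{next}(i)\ne j$ by (5). The move starts at a point $\ge z^\circ$, so (B) gives $j>_i\mathrm{next}(i)$.

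The move ends at a point $\le z$. By (U), every move in direction $i$ starting at a point $\ge z$ affects only elements $\ge_i j$. This is (B) for $i$. For the other directions, (B) persists because $z\ge z^\circ$. □

Each pointer advances at most $N-1$ times, and we obtain the following.

**Theorem 4.3.** Algorithm 1 returns a fixed point of $\Phi$ within $N^2$ iterations, whichever fixed points $\mathsf{Cycle}$ selects.

## 5 Complexity

We now prove part 1 of Theorem 1.3. By Lemma 3.1 and Theorem 4.3, it remains to implement the iterations.

The procedure $\mathsf{Cycle}$ uses bisection. If $y(c_1)$ is not a fixed point of $\psi$, start with $[p,q]=[y(c_1),L]$ and maintain

$$\psi(p)>p,\qquad\psi(q)\le q.\tag{6}$$

**Theorem 5.1.** In the integer version, Algorithm 1 runs in polynomial time and makes $O(N^4\log^2L)$ membership queries.

*Proof.* When $q=p+1$, monotonicity and (6) give $q\le\psi(p)\le\psi(q)\le q$, so $q$ is a fixed point. The cycles have total length at most $N$. Thus an iteration evaluates $O(N\log L)$ components of $\Phi$. Each evaluation needs at most $N$ values of $\hat c$, and each of these takes $O(\log L)$ queries. □

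**Theorem 5.2.** In the real version of the oracle model, Algorithm 1 can be carried out exactly in time polynomial in $N$ and $\log M$.

*Proof.* We use a standard fact [21]. If a rational interval of length less than $1/K^2$ contains a fraction with denominator at most $K$, then that fraction is unique and can be found in polynomial time by continued fractions.

Suppose that $x$ has common denominator $D$. By (3), $D\,\hat c(x,e)$ has denominator at most $M$. Bisection with the membership oracle therefore computes $\hat c(x,e)$ exactly.

Each step of (1) either copies a component of $a$ or evaluates one of the affine functions in (3). An evaluation of $\psi$ consists of $O(N^2)$ such steps. Consequently there is a number $B$, with $\log B$ polynomial in $N$ and $\log M$, for which every affine piece of $\psi$ has the form

$$\psi(s)=\frac{b\,s+\langle c,y\rangle+c_0}{Q},$$

where $b$, $c_0$, $Q\ne0$, and the components of $c$ are integers of absolute value at most $B$. We choose $B$ to bound the pieces of $\Phi$ in the same way. It does not depend on $y$.

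Let $D$ be a common denominator of $y$. Under (6), let $s$ be the least fixed point of $\psi$ in $[p,q]$. The piece immediately to the left of $s$ has slope different from 1. Hence $Ds$ has denominator at most $|Q-b|\le2B$. We can therefore recover $s$ once $q-p<1/(4B^2D)$.

Each assignment to a component of $z$ multiplies the common denominator by at most $2B$. There are at most $N^3$ assignments, and all components lie in $[0,L]$. Thus all numbers have polynomial length, and each bisection takes polynomially many steps. □

## 6 Optimality

We turn to part 2 of Theorem 1.3.

**Lemma 6.1.** If $\mathsf{Cycle}$ always selects the least fixed point of $\psi$, then the output is the least fixed point of $\Phi$. For $\lambda=1$, it gives an H-optimal stable allocation.

*Proof.* Let $z^*$ be any fixed point. Line 4 preserves $z\le z^*$. If $y\le z^*$, then $g_l(z^*(c_l))\le z^*(c_{l+1})$ for every $l$. So $\psi$ maps $[y(c_1),z^*(c_1)]$ into itself, and its least fixed point lies in that interval. It follows that $\mathsf{Cycle}$ also preserves $z\le z^*$.

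In the original variables, each $v\in\mathrm H$ thus receives an offer at least as large as at any other fixed point. By Lemma 3.1, this offer is at least $x_v$ for every stable allocation $x$. The choice of $v$ is the lexicographically largest feasible vector below its offer. □

**Theorem 6.2.** For the input described in part 2 of Theorem 1.3, Algorithm 1 can be run with least fixed points in strongly polynomial time.

*Proof.* For $x\in P_v$ and $u\ne e$, we can list the pieces of the function $t\mapsto\hat c(x+t\chi_u,e)$ on $[0,\hat c(x,u)]$. For explicit inequalities, it is the lower envelope (3). For a polymatroid with rank function $f$, it is $\min\{\mu_0,\mu_1-t\}$, where

$$\mu_0=\min\{\,f(A)-x(A)\mid e\in A,\ u\notin A\,\},\qquad\mu_1=\min\{\,f(A)-x(A)\mid e,u\in A\,\}.$$

These numbers, and $\hat c$ itself, are computed by submodular function minimization. We use Iwata's algorithm [24], which takes polynomially many additions, subtractions, comparisons, and oracle calls. A rescaled polymatroid needs only a change of units.

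By Lemma 2.4 with $a(u)=0$, we can now list the pieces of $R(a)(e)$ as a function of $a(u)$ when $u\succ e$. The cases $u\preceq e$ are immediate from (1). So we can list the pieces of each $g_l$.

A composition of monotone piecewise affine functions has at most as many breakpoints as its factors have in total. We can therefore list the pieces of $\psi$ and scan them for the least fixed point. The estimates in the proof of Theorem 5.2 bound the lengths of the numbers. □

**Remark 6.3.** Optimality cannot be added to part 1 of Theorem 1.3 in general. Take the agents and orders of Example 3.2 in the integer version. Let $P_w=\{x_1+x_2\le m\}$ and $P_v=\{x_1+x_2\le m+1\}$. The only stable allocation is $(0,m)$. Deleting the single point $(k,m+1-k)$ from $P_v$, for any $1\le k\le m$, makes $(k,m-k)$ stable as well, and $v$ prefers it. All these sets are quasi-polymatroids. So a deterministic algorithm for the H-optimal allocation needs at least $m$ membership queries. ■

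## 7 Nonbipartite Markets

We prove part 1 of Theorem 1.4. Let $G$ be arbitrary and let every $P_v$ be a real polymatroid. By Lemmas 2.1 and 2.2, $T_\lambda$ reverses order.

Since $C(a)$ is a base of $a$, its size is monotone in $a$. For $a\le a'$, we thus have $\|R(a')-R(a)\|=\|R(a')\|-\|R(a)\|\le\|a'-a\|$. For general $a,a'$, passing through $a\wedge a'$ gives

$$\|T_\lambda(a)-T_\lambda(a')\|\le\lambda\|a-a'\|.\tag{7}$$

We use the standard bipartite double cover, as in [10, 27]. The difficulty is to find a symmetric solution in it. Our algorithm tolerates a factor $\lambda<1$, and this forces symmetry.

**Theorem 7.1.** For polymatroids given by rank oracles, a real fixed point of $T$ can be found in strongly polynomial time.

*Proof.* Replace each agent $v$ by copies $v'$ and $v''$, and each contract $vw$ by $v'w''$ and $v''w'$. For $0<\lambda<1$, Algorithm 1 on this bipartite market finds $(a',a'')$ with $a'=T_\lambda(a'')$ and $a''=T_\lambda(a')$. By (7), $a'=a''$.

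Run the implementation of Theorem 6.2 with $\lambda=1-\varepsilon$, where $\varepsilon$ is a symbol. Compare rational functions of $\varepsilon$ by their values for small $\varepsilon>0$. Each $g_l$ has slopes 0 and $\lambda$, and $\psi$ has slopes 0 and $\lambda^k$. Hence the only multiplications and divisions needed are by $\lambda$ and by $1-\lambda^k$ with $k\le N$.

There are polynomially many operations, and the product of all divisors is a common denominator. So all numerators and denominators have polynomial degree. On integer input, their coefficients have polynomial length. The symbolic run is therefore strongly polynomial.

This run agrees with the numerical run for all sufficiently small $\varepsilon>0$. Its output is a vector of rational functions $a(\varepsilon)\in\Omega$ with $T_{1-\varepsilon}(a(\varepsilon))=a(\varepsilon)$. Being bounded, it has a limit as $\varepsilon\downarrow0$, which is read from the lowest-order coefficients. By continuity, the limit is a fixed point of $T$. □

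With Lemma 3.1, this settles the real version. Now let the rank functions and $L$ be integral. Then $T$ maps integer vectors to integer vectors, and its restriction to them is the map of the integer version. We reduce to a unit cube and shrink it, in the spirit of Feder's treatment of nonexpansive Boolean maps [16].

**Theorem 7.2.** For integer-valued rank functions given by oracles, one can find an integer fixed point of $T$, or decide that none exists, in strongly polynomial time.

*Proof.* Call a box $[p,q]\subseteq\Omega$ with integer corners *reversed* if $T(p)=q$ and $T(q)=p$. Such a box is mapped into itself.

Let $a$ be a real fixed point, and put $p=\lfloor a\rfloor$ and $q=\lceil a\rceil$. Since $T(p)\ge a\ge T(q)$, integrality gives $T(p)\ge q$ and $T(q)\le p$. By (7), both are equalities. So $[p,q]$ is a reversed box with sides of length at most one.

If $T$ has an integer fixed point $b$, then every reversed box contains one. Indeed, $b'=(b\vee p)\wedge q$ is the unique point of the box nearest to $b$. The point $T(b')$ lies in the box and is no farther from $b$, so $T(b')=b'$.

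If $p=q$, we have found a fixed point. Otherwise, for each $i$ with $p(i)<q(i)$, start from $r=p+\chi_i$ and repeat $r\leftarrow r\vee T^2(r)$ until it stabilizes. This takes at most $N$ steps and stays in the box. The result $r_i$ satisfies $T^2(r_i)\le r_i$ and $\|q-T^2(r_i)\|\le\|q-r_i\|$, so $T^2(r_i)=r_i$.

If $r_i\le T(r_i)$ for some $i$, then $[r_i,T(r_i)]$ is a strictly smaller reversed box, and we continue with it. This happens at most $N$ times.

If there is no such $i$, there is no integer fixed point. To see this, suppose that $b$ is one in the box. Then $b\ne p$, so some $i$ has $b(i)>p(i)$. Monotonicity of $T^2$ gives $r_i\le b$, and hence $r_i\le b=T(b)\le T(r_i)$. □

## 8 Hardness

It remains to prove part 3 of Theorem 1.3 and part 2 of Theorem 1.4.

Membership in NP is clear in the integer version. In the real version, (1) and (3) compute $T$ by a circuit of additions, subtractions, minima, and multiplications by rational constants. Etessami and Yannakakis [15] showed that finding an exact fixed point of such a map of a box into itself is in PPAD. Lemma 3.1 then gives membership in PPAD.

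### 8.1 Responses

Let $P$ be a rational packing set on $E$, with all components less than $L$. A *response* of $P$ consists of an order, an element $u$, and rational $a$, $d$, and $\delta>0$ such that

$$C(a+t\chi_u)=C(a)+td\qquad(0\le t\le\delta).$$

In the integer version, the data are integral, $\delta=1$, and $t\in\{0,1\}$. By (1), either $d=0$ or $d(u)=1$. The *gain* of the response is $\sum_{e:\,d(e)<0}|d(e)|$.

**Lemma 8.1.** (a) If $P$ is not a polymatroid, it has a response with gain greater than one.

(b) If $P$ is not a quasi-polymatroid, it has a response with $d(w)>0$ for some $w\ne u$.

*Proof.* Any increase of one component of an offer splits into finitely many responses. In the real version this holds for rational offers, which suffice by continuity.

**(b):** By Lemma 2.2, for some order, increasing some $a(u)$ decreases some $R(a)(w)$. By (1) we have $w\ne u$, so $C(a)(w)$ increases. One of the responses along the way has $d(w)>0$.

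**(a), real version:** Suppose that all gains are at most one. Then $\|C(a)\|$ is monotone for every order. Hence $\|C(a)\|\ge\|y\|$ for all feasible $y\le a$.

Put $f(A)=\max\{\,y(A)\mid y\in P\,\}$. For every order, the choice $x$ from $(L,\dots,L)$ satisfies $x(A)=f(A)$ for each initial segment $A$. Taking an order that begins with $A\cap B$, $A\setminus B$, $B\setminus A$, we obtain

$$f(B)\ge x(B)=f(A\cap B)+f(A\cup B)-f(A).$$

Thus $f$ is a rank function, and its polymatroid contains $P$. That polymatroid is the down-closure of the convex hull of its greedy vectors [13], all of which lie in $P$. So it equals $P$.

**(a), integer version:** Replace each element by $L$ copies, and call a set of copies independent if its vector of multiplicities is in $P$. Since $P$ is not a polymatroid, this independence system is not a matroid.

An independence system is a matroid as soon as the augmentation axiom holds for all independent $X,Y$ with $|X\setminus Y|=1$ and $|Y\setminus X|=2$ [31, Chapter 39]. So there are $z\ge0$ and $u,v,w\in E$ with

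$$z+\chi_u\in P,\qquad a:=z+\chi_v+\chi_w\in P,\qquad z+\chi_u+\chi_v\notin P,\qquad z+\chi_u+\chi_w\notin P.$$

These conditions force $u\notin\{v,w\}$, while $v=w$ is possible. Put $v,w$ last in the order. Then $C(a)=a$, and $C(a+\chi_u)$ agrees with $a+\chi_u$ outside $\{v,w\}$. Removing only one unit of $v$ or $w$ from $a+\chi_u$ leaves an infeasible vector. Hence the gain is at least two. □

### 8.2 Gates

We orient the contracts and give each one a *capacity*, which is imposed by the quota agents incident to it. The *room* of $v$ for $e$ is $\hat c(x_v^{\succ e},e)$. By Definition 1.1, an allocation is stable exactly when

$$x(e)\text{ equals the smaller of the rooms of its two ends, for every }e.\tag{8}$$

A *sink* is a quota agent with a single, entering contract, whose capacity is also its quota.

A *gate* with threshold $\theta\ge0$ is a quota agent with the following ranking. Its entering contracts come first; let $B$ be their total capacity. Next comes a contract of capacity $B$ to a private sink. Last come one or two leaving contracts, called *outputs*, with capacities $\kappa_1,\kappa_2$. The quota is $\theta+B$.

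The room of a sink or a gate for an entering contract is always its capacity. If the entering contracts of a gate carry a total of $s$, then by (8) the quota remaining after the sink contract is $(\theta-s)^+$. The room for the first output is therefore

$$\min\{\kappa_1,(\theta-s)^+\}.\tag{9}$$

If that output enters a gate or a sink, it carries exactly this amount, and the room for the second output is

$$\min\{\kappa_2,(\theta-s-\kappa_1)^+\}.\tag{10}$$

Fix a response, and put $p=C(a)$. A *block* consists of four agents in a row, together with sinks. It has one or two entering contracts of capacity $\delta$. Let $s$ be their total value, and put $t=\min\{s,\delta\}$.

1. A gate with threshold $2\delta$ receives these contracts. Its output has capacity $2\delta$ and carries $2\delta-s$.
2. A gate with threshold $2\delta+a(u)$ receives that output. Its own output has capacity $a(u)+\delta$, so its room is $a(u)+t$.
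3. An agent with a copy of $P$ and the order of the response receives this output as the element $u$. Every other element $e$ is a leaving contract of capacity $a(e)$. By (8) and (1), the contracts of this agent carry $C(a+t\chi_u)=p+td$.
4. A final gate receives a specified set $W$ of these leaving contracts. The others enter sinks. The outputs of this gate have capacity $\delta$.

Put the first and third agents in H, the second and fourth in F, and each sink opposite to its neighbor. Any network obtained by joining outputs of blocks to inputs of blocks is then bipartite, and all copies of $P$ lie in H.

For an *amplifier*, use the response of Lemma 8.1 (a), with gain $g>1$. Take $W=\{\,e\mid d(e)<0\,\}$ and final threshold $p(W)$. By (9) and (10), the first output and the optional second output are

$$\min\{\delta,gt\}\quad\text{and}\quad\min\{\delta,(gt-\delta)^+\}.$$

For an *inverter*, use the response of Lemma 8.1 (b). Take $W=\{w\}$ and final threshold $p(w)+\delta d(w)$. The output is

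$$\min\{\delta,\ d(w)(\delta-t)\}.$$

If $P$ is not a quasi-polymatroid, both responses exist by Lemma 2.1. We shorten one of them so that they have the same $\delta$.

Read the value 0 as false, the value $\delta$ as true, and any other value as undetermined.

**Lemma 8.2.** In the setting of either hardness statement, there are modules of constant size with the following behavior in every stable allocation.

- **NOR** has two inputs and one output. The output is true if both inputs are false, and false if either input is true.
- **PURIFY** has one input and two outputs. At least one output is determined. If the input is determined, both outputs equal it.

*Proof.* For PURIFY, take an amplifier with two outputs. Pass the second through $k$ further amplifiers, where $g^k(g-1)\ge1$. Input 0 gives $(0,0)$, and input $\delta$ gives $(\delta,\delta)$. If $gt\ge\delta$, the first output is $\delta$. Otherwise the second output is 0.

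For NOR in the bipartite setting, take an inverter with two inputs, followed by $k$ amplifiers with $g^kd(w)\ge1$. When the graph may be arbitrary, take a single gate with threshold $\delta$ and output capacity $\delta$. Its output is $(\delta-s)^+$, so only Lemma 8.1 (a) is needed in that setting. □

### 8.3 Reductions

An instance of Pure-Circuit consists of variables and of NOR and PURIFY gates, with each variable the output of exactly one gate. Cycles are allowed. The task is to assign true, false, or undetermined to the variables so that all gates behave as in Lemma 8.2. Deligkas, Fearnley, Hollender, and Melissourgos [12] proved this problem PPAD-complete.

*Proof of hardness in the real version.* Replace each gate of a Pure-Circuit instance by its module. Pass each variable through a nonempty tree of PURIFY modules, to obtain one copy for each use. Send unused copies to sinks. The resulting market has linear size.

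In a stable allocation, read each variable at the output of the module that produces it. If a variable is determined, all its copies equal it. The gate conditions refer only to determined inputs, apart from the unconditional requirement on the outputs of PURIFY. By Lemma 8.2, all of them hold. □

*Proof of hardness in the integer version.* Now $\delta=1$, and every signal is determined. The two modules compute Boolean NOR and duplication. We reduce from satisfiability of acyclic NOR circuits, which is NP-complete [7].

Produce each input variable by a PURIFY module whose second output is fed back to its input. Both truth values are consistent with this loop. Build the circuit from modules, making copies as above, and let $\omega$ be its output. Add one more variable $\eta$ with $\eta=\mathrm{NOR}(\eta,\omega)$. This equation has a solution exactly when $\omega$ is true. Hence a stable allocation gives a satisfying assignment.

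Conversely, a satisfying assignment, with $\eta$ false, gives consistent values to all contracts between modules. Each module is acyclic, and the formulas of Section 8.2 give values to its internal contracts. The resulting vector is an allocation satisfying (8), so it is stable. □

This completes the proofs of Theorems 1.3 and 1.4. The passage from order preservation and size monotonicity to the bound (7), used in Section 7, is the classical argument of Crandall and Tartar [9].
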